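# Distributed Optimization over Jointly-Connected Networks without the Spectrum Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of distributed optimization over jointly-connected networks assume that every product of $B$ consecutive gossip matrices contracts disagreement. They also assume, often tacitly, that no single matrix expands it. We determine the cost of relaxing the second assumption. Suppose that one gossip step may expand disagreement by a factor $\Gamma>1$. The best linear time-invariant algorithm that communicates $c<B$ variables then needs $\Gamma^{B/c}$ iterations per digit of accuracy, up to factors polynomial in $B$, however much local memory it uses. With $c=B$ variables, the dependence on $\Gamma$ disappears. We also find the exact power of $\Gamma$ for each fixed $B$ and $c$, and construct algorithms that attain it.

## 1 Introduction

In distributed optimization, each of $n$ agents holds a function $f_i:\mathbb R^d\to\mathbb R$, and the group must solve

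$$\operatorname*{minimize}_{y\in\mathbb R^d}\ \sum_{i=1}^n f_i(y)\tag{1}$$

using local gradients and weighted sums of messages from neighbors. The weights at time $k$ form a gossip matrix $W(k)$.

Van Scoy and Lessard [1] certify rates for a broad class of linear time-invariant algorithms under two spectral hypotheses. The *joint-spectrum property* requires products of $B$ consecutive gossip matrices to contract disagreement. The *spectrum property* requires each matrix to be nonexpansive. A footnote in [1] points out that the original analysis of DIGing [2] uses the second property without assuming it. Plain averaging does not need this property, so we ask whether optimization does.

The spectrum property is automatic for nonnegative weights, but it fails for a standard finite-time averaging scheme. That scheme cycles through the matrices $I-\mathcal L/\lambda_j$, where the $\lambda_j$ are the nonzero eigenvalues of a graph Laplacian $\mathcal L$ [3]. Its factors can be very expansive, and poor numerical behavior has been attributed in part to this [4].

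Existing bounds for gradient tracking over jointly-connected networks are polynomial in $B$ and concern nonexpansive weights [2, 5, 6]. Methods with an inner consensus loop [7, 8] see only long products of gossip matrices, but they follow a schedule and are therefore not time invariant. The lower bounds in [9, 10] concern networks that are connected at every step, and they do not depend on the number $c$ of communicated variables. We know of no earlier lower bound for expansive gossip matrices. Our contributions are as follows.

- **Necessity.** Without the spectrum property, a linearly convergent time-invariant algorithm exists if and only if $c\ge B$.
- **Trade-off.** If each step expands by at most a fixed $\Gamma>1$, the optimal iteration count is $\Gamma^{B/c}$ up to powers of $B$. A periodic algorithm with $c=1$ needs only $O(B)$ iterations, so time invariance has an exponential cost.
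- **Tightness.** For fixed $c<B$, the optimal count is $\Theta(\Gamma^{(B-c)/c})$ if every window averages exactly, and $\Theta(\Gamma^{(B-1)/c})$ otherwise.

Section 2 describes the model, Section 3 gives the algorithms and the main result, and Section 4 compares them with DIGing. The proof of the main result is in the Appendix.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $\mathbf e_l$ for a standard basis vector, and $\Pi=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. Omitting the agent subscript from a signal stacks it over all agents. Signals carry the Frobenius norm and matrices acting on them carry the spectral norm. We use the convention $0^0=1$.

## 2 Problem setup

### 2.1 Objective function

We use the sector-bounded functions of [1].

**Assumption 1.** There are constants $0<m<L$ such that each $f_i$ is continuously differentiable and

$$\Bigl\|\nabla f_i(y)-\nabla f_i(y_{\rm opt})-\tfrac{L+m}{2}(y-y_{\rm opt})\Bigr\|\le\tfrac{L-m}{2}\,\|y-y_{\rm opt}\|$$

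for all $y$, where $y_{\rm opt}$ solves (1).

We set $\kappa=L/m$. Our lower bounds use only scalar quadratics, so they also hold for the smaller class of smooth strongly convex functions.

### 2.2 Communication network

**Assumption 2.** There are an integer $B\ge1$ and scalars $\sigma\in[0,1)$ and $\Gamma\ge1$ such that the following hold for all $k$.

1. **Balance:** $W(k)\mathbf 1=W(k)^{\mathsf T}\mathbf 1=\mathbf 1$.
2. **Bounded expansion:** $\|W(k)-\Pi\|\le\Gamma$.
3. **Joint spectrum:** $\|W(k+B-1)\cdots W(k)-\Pi\|\le\delta$, where $\delta:=\sigma^B$.

The graph at time $k$ is the support of $W(k)$. The model of [1] is the case $\Gamma=1$. By submultiplicativity, a product of $j$ consecutive gossip matrices differs from $\Pi$ by at most

$$\Gamma_j:=\delta^{\lfloor j/B\rfloor}\,\Gamma^{\,j\bmod B}.\tag{2}$$

### 2.3 Algorithm

Agent $i$ has a state $x_i\in\mathbb R^{s\times d}$, evaluates its gradient at $y_i\in\mathbb R^{1\times d}$, and transmits $z_i\in\mathbb R^{c\times d}$:

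$$
\begin{aligned}
x_i(k+1)&=Ax_i(k)+B_uu_i(k)+B_vv_i(k),\\
y_i(k)&=C_yx_i(k)+D_{yv}v_i(k), & u_i(k)&=\nabla f_i(y_i(k)),\\
z_i(k)&=C_zx_i(k)+D_{zu}u_i(k), & v_i(k)&=\textstyle\sum_jW_{ij}(k)z_j(k).
\end{aligned}\tag{3}
$$

We require $D_{yv}=0$ or $D_{zu}=0$. This is the form in [1] under the implementability condition of [9], so an iteration consists of one gradient evaluation and one communication round. As in the description of DIGing in [1], the initial state is restricted only by an invariant $\sum_iF_xx_i(0)=0$.

We also impose a fixed-point condition from [1, Proposition 1]: there is $\hat x\in\mathbb R^s$ such that

$$(A-I)\hat x=B_u,\qquad C_y\hat x=0,\qquad C_z\hat x=D_{zu}.\tag{4}$$

An algorithm *has rate* $\rho\in(0,1)$ if every instance satisfying Assumptions 1 and 2 has a fixed point $x^\star$ such that

$$\|x(k)-x^\star\|+\|y(k)-\mathbf 1y_{\rm opt}\|=O(\rho^k)$$

from every allowed initial state. The *optimal iteration count* $T^\star$ is the infimum of $1/(1-\rho)$ over all algorithms with $c$ communicated variables. The number of states $s$ is unrestricted, and the coefficients may depend on $(m,L,\sigma,B,\Gamma)$.

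## 3 A trade-off between communication and speed

### 3.1 Motivation

A message that is relayed at $B$ consecutive times is multiplied by a contracting product. The analysis in [1] follows such a message with a virtual signal. An algorithm with $c=B$ can actually transmit this signal, since it has room for one message of each age.

When $c<B$, messages of different ages must share a variable. Their weights then obey a recurrence of order $c$, which cannot vanish at $c$ consecutive ages without vanishing at all later ones. Some message of age between $B-c$ and $B-1$ therefore reaches the output, and the network can amplify it by $\Gamma^{B-c}$.

A cascade of $c$ filters of bandwidth $\alpha$ attenuates this message by about $\alpha^c$. This suggests the choice $\alpha^c\Gamma^{B-c}\approx1$. Most of our proof is devoted to showing that no use of local memory does better.

### 3.2 Main result

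Both of our algorithms track the average of the local gradient steps

$$g_i(k)=y_i(k)-\tfrac{2}{L+m}\nabla f_i(y_i(k)).$$

**Cascade algorithm.** For $c\le B$, set

$$\Lambda=\bigl(\Gamma^{B-c}+\delta\,\Gamma^{B-1}\bigr)^{1/c},\qquad\alpha=\frac{1-\delta}{48B\Lambda}.$$

Let $H\in\mathbb R^{c\times c}$ be lower bidiagonal, with diagonal $(1,1-\alpha,\dots,1-\alpha)$ and subdiagonal entries $\alpha$. Define $\phi_j=\mathbf e_c^{\mathsf T}H^{j+c-B-1}\mathbf e_1$. Each agent runs

$$
\begin{aligned}
y_i(k)&=\mathbf e_c^{\mathsf T}H^{c-B}w_i(k)-\textstyle\sum_{j=1}^{B-c}\phi_j\Delta_i(k-j),\\
\Delta_i(k)&=\alpha\bigl(g_i(k)-\xi_i(k)\bigr),\qquad\ \ \xi_i(k+1)=\xi_i(k)+\Delta_i(k),\\
z_i(k)&=Hw_i(k)+\mathbf e_1\Delta_i(k),\qquad w_i(k+1)=v_i(k).
\end{aligned}\tag{5}
$$

The state consists of $w_i$, $\xi_i$, and the last $B-c$ increments $\Delta_i$. The invariant is $\sum_i(w_i^1-\xi_i)=0$, where $w_i^l$ is row $l$ of $w_i$. The first communicated variable performs dynamic average consensus [11]. The others form a chain of leaky consensus filters, as in the multi-stage estimator of [12].

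**Relay algorithm.** For $c=B$, set $\alpha=(1-\delta)/(48(1+\delta))$. Each agent runs

$$
\begin{aligned}
y_i(k)&=w_i^B(k),\qquad\Delta_i(k)=\alpha\bigl(g_i(k)-\xi_i(k)\bigr),\qquad\xi_i(k+B)=\xi_i(k)+\Delta_i(k),\\
z_i^1(k)&=y_i(k)+\Delta_i(k),\qquad z_i^l(k)=w_i^{l-1}(k)\ \ (l\ge2),\qquad w_i(k+1)=v_i(k).
\end{aligned}\tag{6}
$$

The state consists of $w_i(k)$ and $\xi_i(k),\dots,\xi_i(k+B-1)$. It is initialized so that $\sum_i(w_i^{B-l}(0)-\xi_i(l))=0$ for $0\le l<B$.

**Theorem 1 (Main result).** Under Assumptions 1 and 2, the following hold.

**(a)** If $c\le B$, the cascade algorithm gives

$$T^\star\le\frac{96\,\kappa\,cB}{1-\delta}\,\bigl(\Gamma^{B-c}+\delta\,\Gamma^{B-1}\bigr)^{1/c}.$$

**(b)** If $c\ge B$, the relay algorithm gives $T^\star\le192\,\kappa B/(1-\delta)$ for every $\Gamma$.

**(c)** If $c<B$ and $\Gamma\ge\Gamma_0>1$, then

$$T^\star\ge\frac{\Gamma^{(B-c)/c}}{C\,B^7},$$

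where $C$ depends only on $\kappa$ and $\Gamma_0$.

**(d)** If $c<B$ and $\sigma>0$, then $T^\star\ge\Gamma^{(B-1)/c}/C'$, where $C'$ depends only on $\kappa$, $\sigma$, and $B$.

As $\Gamma\to\infty$ with the other parameters fixed, the theorem determines the order of $T^\star$ in every case:

| | $\sigma=0$ | $\sigma>0$ |
|---|---|---|
| $c<B$ | $\Theta(\Gamma^{(B-c)/c})$ | $\Theta(\Gamma^{(B-1)/c})$ |
| $c\ge B$ | $\Theta(1)$ | $\Theta(1)$ |

If instead $\kappa$, $\delta$, and $\Gamma>1$ are fixed, then, uniformly in $c<B$,

$$\log T^\star=\frac Bc\log\Gamma+O(\log B).$$

Thus $T^\star$ is polynomial in $B$ exactly when $c=\Omega(B/\log B)$. At $\Gamma=1$, part (a) gives $T^\star=O(B)$ with a single variable. The constant $1$ in the spectrum property is therefore a sharp threshold.

**Corollary 2.** A single algorithm of the form (3)–(4) that converges linearly for every finite $\Gamma$, possibly at a rate depending on $\Gamma$, exists if and only if $c\ge B$.

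**Remark.** Keeping one residue class of $k$ modulo $B$ in (6) gives a periodic algorithm of the inner-loop type [7, 8]. It sends one variable per iteration and has the rate in (b). The exponential cost thus comes from combining time invariance with limited communication.

**Remark.** We have not matched the powers of $B$ and $\kappa$ between the upper and lower bounds. The lower bounds are worst-case statements over Assumption 2, so a particular known gossip sequence may admit faster algorithms.

## 4 Case study: DIGing

DIGing [2] has the form (3) with $c=2$. With stepsize $\alpha>0$ and gradient estimate $q$, it reads

$$
\begin{aligned}
x(k+1)&=W(k)x(k)-\alpha q(k),\\
q(k+1)&=W(k)q(k)+\nabla f(x(k+1))-\nabla f(x(k)).
\end{aligned}
$$

Let $B\ge2$ and $f_i(y)=Ly^2/2$, and put $a=\alpha L$. On a disagreement eigenvector of $W(k)$ with eigenvalue $\omega$, the pair $(x,\alpha q)$ is multiplied by

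$$D(\omega)=\begin{bmatrix}0&-1\\-a&-a\end{bmatrix}+\omega\begin{bmatrix}1&0\\a&1\end{bmatrix}.$$

For $|\omega|\le\Gamma$, the $B$-periodic eigenvalue sequence $(\omega,\dots,\omega,0)$ is realized by a three-agent network with $\sigma=0$; see Lemma 3.

The trace of $D(0)D(\omega)^{B-1}$ is a polynomial in $\omega$ with leading term $-Ba\,\omega^{B-1}$. By Cauchy's estimate, its modulus is at least $Ba\,\Gamma^{B-1}$ somewhere on $|\omega|=\Gamma$. Convergence forces this modulus to be less than $2$. With a single agent, DIGing is gradient descent, so $\rho\ge1-\alpha m$. Hence every convergent stepsize satisfies

$$\frac1{1-\rho}\ge\frac{\kappa B}{2}\,\Gamma^{B-1}.$$

The use of the spectrum property noticed in [1] is therefore essential once negative weights are allowed. DIGing also gains nothing in the exponent from its second variable. With the same communication, our algorithms reduce $\Gamma^{B-1}$ to at most its square root, and to a constant when $B=2$.

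## Appendix

### A. Upper bounds

Both algorithms have the form (3) with $D_{yv}=0$. They satisfy (4) with $\hat x$ equal to $2/(L+m)$ in the $\xi$ coordinates and zero elsewhere.

**Proof of Theorem 1(a).** As in [2], we use a small-gain argument. Since $H\mathbf 1=\mathbf 1$, algorithm (5) has the fixed point

$$w_i^\star=\mathbf 1y_{\rm opt},\qquad\xi_i^\star=y_{\rm opt}-\tfrac2{L+m}\nabla f_i(y_{\rm opt}),\qquad\Delta_i^\star=0,$$

which satisfies the invariant. Tildes denote deviations from it. Set

$$\rho=1-\frac{\alpha}{2c\kappa},\qquad|x|^2=\sum_{k=0}^K\rho^{-2k}\|x(k)\|^2.$$

Terms written $O(1)$ are independent of the horizon $K$. Assumption 1 gives $|\tilde g|\le\frac{\kappa-1}{\kappa+1}|\tilde y|$.

Let $\tau$ denote the unit delay. The filter from $\tilde g$ to $\tilde\xi$ is $\alpha\tau/(1-(1-\alpha)\tau)$. Its gain in this norm is at most $\mu:=(1-\frac1{2c\kappa})^{-1}\le2$. The filter from $\tilde g$ to $\Delta$ is $\alpha(1-\tau)/(1-(1-\alpha)\tau)$, with gain at most $\alpha(1+\mu)\le3\alpha$.

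*The weights.* For any integer $l$, the $(c,1)$ entry of $H^l$ is $\alpha^{c-1}$ times the divided difference of $X^l$ at the diagonal entries of $H$. The mean value theorem for divided differences gives

$$
\begin{aligned}
|\phi_j|&\le\alpha^{c-1}\tbinom{B-j-1}{c-1}(1-\alpha)^{-B}&&(1\le j\le B-c),\\
\phi_j&=0&&(B-c<j<B),\\
0\le\phi_{B+l}&\le\alpha^{c-1}\tbinom{l+c-1}{c-1}&&(l\ge0).
\end{aligned}
$$

The $(c,1)$ entry of $(I-\tau H)^{-1}$ gives

$$\sum_{j\ge B}\phi_j\tau^j=\frac{\alpha^{c-1}\tau^B}{(1-\tau)(1-(1-\alpha)\tau)^{c-1}}.$$

*Consensus direction.* The agent averages obey a time-invariant system driven by $\Pi\tilde g$. After the invariant is used to eliminate $\Pi\tilde w^1=\Pi\tilde\xi$, every eigenvalue of this system is $0$ or $1-\alpha<\rho$. The local sum in (5) cancels the terms with $j\le B-c$, so the transfer function to $\Pi\tilde y$ is

$$\tau^{B-c}\Bigl(\frac{\alpha\tau}{1-(1-\alpha)\tau}\Bigr)^c.$$

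Both $\rho^B$ and $\mu^{-c}$ are at least $1-\frac1{2\kappa}$. The gain is therefore at most $\rho^{-B}\mu^c\le\kappa/(\kappa-1)$.

*Disagreement directions.* Put $\epsilon=(1-\delta)/(4B)$. From $(\frac{1+\delta}2)^{1/B}\le1-2\epsilon$ we obtain

$$\sigma\le1-2\epsilon<1-\epsilon\le\rho,\qquad\delta^{\lfloor l/B\rfloor}\rho^{-l}\le2(1-\epsilon)^l.$$

Unroll the recursion for $w$ and apply (2). The initial state contributes $O(1)$, because $H$ is stochastic and $\sigma<\rho$. The gain from $(I-\Pi)\Delta$ to $(I-\Pi)\tilde y$ is at most

$$
\sum_{j=1}^{B-c}|\phi_j|(\Gamma^j+1)\rho^{-j}+\sum_{j\ge B}\phi_j\Gamma_j\rho^{-j}
\le4\alpha^{c-1}\bigl(B^c\,\Gamma^{B-c}+\epsilon^{-c}\delta\,\Gamma^{B-1}\bigr)
\le4\alpha^{c-1}(\Lambda/\epsilon)^c.
$$

Here we used $(1-\alpha)^{-B}\rho^{-B}\le2$. Since $\alpha\Lambda/\epsilon=1/12$, the gain from $(I-\Pi)\tilde g$ is at most $12^{1-c}\le1$.

*Closing the loop.* The two directions are orthogonal, so

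$$|\tilde y|\le\tfrac{\kappa}{\kappa-1}|\tilde g|+O(1)\le\tfrac{\kappa}{\kappa+1}|\tilde y|+O(1).$$

Hence $|\tilde y|$ and $|\tilde g|$ are bounded in $K$. The recursions above also have finite gain from $\tilde g$ to each state, so all errors are $O(\rho^k)$. Finally, $1/(1-\rho)=96\kappa cB\Lambda/(1-\delta)$. ∎

**Proof of Theorem 1(b).** Algorithm (6) satisfies

$$y(k+B)=W(k+B-1)\cdots W(k)\,\bigl(y(k)+\Delta(k)\bigr).$$

On each residue class modulo $B$, it is therefore algorithm (5) with $B=c=\Gamma=1$, run on gossip matrices within $\delta$ of $\Pi$. By (a), each class converges at a rate $\rho_1\le1-(1-\delta)/(192\kappa)$ per $B$ iterations. The errors in the relayed variables are at most $\Gamma^B$ times earlier errors in $y+\Delta$. The overall rate is thus $\rho_1^{1/B}\le1-(1-\rho_1)/B$. If $c>B$, the extra variables are left unused. ∎

### B. Lower bounds

Fix an algorithm with rate $\rho$. For real $h$, define

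$$A_h=A+hB_uC_y,\quad U_h=B_v+hB_uD_{yv},\quad V_h=C_z+hD_{zu}C_y,\quad E_h=U_hV_h.$$

The matrix $E_h$ has rank at most $c$. If every $f_i(y)=hy^2/2$ with $h\in[m,L]$, then

$$x(k+1)=\bigl(I\otimes A_h+W(k)\otimes E_h\bigr)x(k),$$

and $x^\star=0$ because zero is a trajectory.

Call a complex sequence $\omega(0),\omega(1),\dots$ *admissible* if its entries have modulus at most $\Gamma$ and every product of $B$ consecutive entries has modulus at most $\delta$. A finite string is admissible if its extension by zeros is.

**Lemma 3.** Fix $h\in[m,L]$ and $|\tau|<1/\rho$. There are $C_0$ and $\vartheta<1$ such that every admissible string satisfies

$$\bigl\|\tau^k\bigl(A_h+\omega(k-1)E_h\bigr)\cdots\bigl(A_h+\omega(0)E_h\bigr)\bigr\|\le C_0\vartheta^k.\tag{7}$$

*Proof.* Let $q=(1,e^{2\pi\mathrm i/3},e^{4\pi\mathrm i/3})^{\mathsf T}/\sqrt3$ and $W(k)=\Pi+2\operatorname{Re}(\omega(k)qq^*)$. These real matrices satisfy Assumption 2 and $W(k)q=\omega(k)q$. The initial states $\operatorname{Re}(q\otimes x_0)$ with $x_0\in\mathbb C^s$ sum to zero over the agents, so they are allowed. Hence the product in (7) tends to zero along each admissible sequence.

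The admissible sequences form a compact, shift-invariant set. By compactness, there is $k_0$ such that each sequence has a prefix of length at most $k_0$ whose product has norm below $1/2$. Cutting a long product into such pieces proves (7). ∎

The next lemma shows that convergence to the exact optimizer forces a certain matrix to be singular. Its use of functions that omit a slit comes from gain-margin theory [13], which was applied to centralized optimization in [14].

**Lemma 4.** Let $0<\eta\le1-\rho$, let $N\ge1$ be an integer, and set

$$\gamma=\frac{\eta\,\min(1,\log\kappa)}{800\,c^2}.$$

There are $h\in\{m,L\}$ and $\tau,\lambda\in\mathbb C$, with $|\tau-1|<\eta$ and $|\lambda|\le1$, such that

1. $I-\tau A_h-\lambda E_h$ is singular, and
2. every eigenvalue $\nu$ of $(\lambda E_h)^N$ satisfies $|1-\nu|\ge\gamma(1+|\nu|)$.

*Proof.* The disc $\mathbb D=\{|\tau-1|<\eta\}$ lies inside $|\tau|<1/\rho$. Define $p_h(\tau,\lambda)=\det(I-\tau A_h-\lambda E_h)$. Since $D_{yv}=0$ or $D_{zu}=0$,

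$$A_h+\omega E_h=A+\omega B_vC_z+h\,(B_u+\omega B_vD_{zu})(C_y+\omega D_{yv}C_z).$$

The last term has rank at most one, so $p_h$ is affine in $h$. By (4),

$$I-A_h-\omega E_h=(I-A-\omega B_vC_z)\bigl(I+h\,\hat x(C_y+\omega D_{yv}C_z)\bigr).$$

The second factor has determinant $1+h\omega D_{yv}D_{zu}=1$. Therefore

$$p_L(1,\lambda)=p_m(1,\lambda)\quad\text{for all }\lambda.\tag{8}$$

*Two functions that omit a slit.* Consider the rational functions

$$G_0(\tau)=\frac{p_L(\tau,0)}{p_m(\tau,0)},\qquad G_1(\tau)=\frac{p_L(\tau,\tau)}{p_m(\tau,\tau)}.$$

Lemma 3 with $\omega\equiv0$ shows that $p_h(\tau,0)\ne0$ on $\mathbb D$ for all $h\in[m,L]$. Since $p_h$ is affine in $h$, the function $G_0$ is analytic on $\mathbb D$ and omits $(-\infty,0]$.

Let $\Psi(\tau)$ be the transfer function from $u$ to $y$ of a single agent with $v=z$, written in the delay variable. Then $p_h(\tau,\tau)=p_0(\tau,\tau)(1-h\Psi(\tau))$. Running this agent from the zero state on $f(y)=h(y-1)^2/2$ gives

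$$\frac1{1-h\Psi(\tau)}=(\tau-1)\sum_{k\ge0}(y(k)-1)\tau^k.$$

The right side is analytic for $|\tau|<1/\rho$ and vanishes at $1$. Thus $\Psi$ has a pole at $1$ and omits $[1/L,1/m]$ on $\mathbb D$. It follows that $G_1=(1-L\Psi)/(1-m\Psi)$ is analytic on $\mathbb D$, omits $(-\infty,0]$, and satisfies $G_1(1)=\kappa$.

*Choice of a ray.* Put $\theta=\min(1,\log\kappa)/(60c)$. Together, $E_m$ and $E_L$ have at most $2c$ nonzero eigenvalues. Excluding one arc of length $\theta\eta/(2c)$ for each leaves part of the interval $[-\theta\eta,\theta\eta]$ uncovered. We can therefore choose $\lambda_0=e^{\mathrm i\psi}$ with $|N\psi|\le\theta\eta$ so that all nonzero eigenvalues $\nu$ of $(\lambda_0E_m)^N$ and $(\lambda_0E_L)^N$ satisfy $|\arg\nu|\ge\theta\eta/(4c)$.

Since $|1-\nu|\ge(1+|\nu|)\sin(|\arg\nu|/2)$, property 2 holds for every $\lambda=t\lambda_0$ with $0<t\le1$.

*A singular point on the ray.* Suppose that property 1 fails for all these $\lambda$, all $\tau\in\mathbb D$, and both values of $h$. Then the $c\times c$ matrix

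$$K_h(\tau)=\lambda_0V_h(I-\tau A_h)^{-1}U_h$$

has no eigenvalue in $[1,\infty)$. Using principal logarithms, define

$$\varphi=\log G_0+\operatorname{tr}\log(I-K_L)-\operatorname{tr}\log(I-K_m).$$

This function is analytic on $\mathbb D$, with $|\operatorname{Im}\varphi|\le(2c+1)\pi$ and $e^{\varphi(\tau)}=p_L(\tau,\lambda_0)/p_m(\tau,\lambda_0)$. By (8), $\operatorname{Re}\varphi(1)=0$.

If an analytic function on $\mathbb D$ has imaginary part bounded by $M$ in modulus, its Taylor coefficient of order $l\ge1$ at $1$ is at most $2M\eta^{-l}$ in modulus. Its values at $1$ and $\lambda_0$ then differ by at most $4M\theta$. Applying this to $\log G_1$ and to $\varphi$ gives

$$\log\kappa-4\pi\theta\le\log|G_1(\lambda_0)|=\operatorname{Re}\varphi(\lambda_0)\le4\pi(2c+1)\theta.$$

Hence $\log\kappa\le16\pi c\,\theta<\log\kappa$, a contradiction. ∎

We will contradict Lemma 4 using the following test, whose constant does not depend on the matrix size.

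**Lemma 5.** Let $Z,F_1,\dots,F_J$ be square matrices, and let

$$\mathcal S=\{Z\}\cup\{Z(Z^j+\beta F_j):1\le j\le J,\ |\beta|\le1\}.$$

Suppose all products of $k$ elements of $\mathcal S$ have norm at most $C_0\vartheta^k$, with $0<\vartheta<1$. If $\sum_j|b_j|\le\frac1{3(J+1)}$, then $I-Z-\sum_jb_jZF_j$ is invertible.

*Proof.* Following [15], define $\|x\|_*=\sup\vartheta^{-k}\|S_k\cdots S_1x\|$, where the supremum is over $k\ge0$ and $S_l\in\mathcal S$. Each element of $\mathcal S$ has induced norm at most $\vartheta$.

Put $t=J/(J+1)$ and $b_j'=b_jt^{-j}/(1-t)$, so that $\sum_j|b_j'|\le1$. Expanding the Neumann series gives

$$(I-tZ)^{-1}\Bigl(I-Z-\sum_jb_jZF_j\Bigr)=I-\sum_{k\ge0}(1-t)t^k\,Y_k,$$

where

$$Y_k=Z^{k+1}+\sum_{j\le\min(k,J)}b_j'Z^{k-j+1}F_j.$$

Each $Y_k$ is a convex combination of $Z^{k+1}$ and matrices $Z^{k-j}\cdot Z(Z^j+\beta_jF_j)$ with $|\beta_j|\le1$. Thus $\|Y_k\|_*\le\vartheta$, and the right side is invertible. ∎

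**Proof of Theorem 1(c).** Let $r=\Gamma^{-1/3}$ and $\epsilon=(1-r)/(1+r)$. Let $N$ be the least positive integer with $\Gamma^N\ge KB$, where $K=K(\Gamma_0)$ is large enough that

$$K\ge24/\epsilon\qquad\text{and}\qquad\frac{4r}{N(1-r)^3}\le\epsilon\tag{9}$$

for all $\Gamma\ge\Gamma_0$. Such a $K$ exists. The second inequality holds for every $N$ when $\Gamma\ge1000$, and otherwise $N\ge\log K/\log1000$.

Define

$$J=\Bigl\lfloor\frac{B-1-2(N-1)}N\Bigr\rfloor,\qquad R=\Gamma^{N(J+1-c)/c}.$$

We have $N(J+1-c)\ge B-c-3c(N-1)$ and $\Gamma^{N-1}\le KB$, so

$$R\ge\Gamma^{(B-c)/c}/(KB)^3.\tag{10}$$

If $J<c$, then $R\le1$ and the claim follows from $T^\star\ge1$. Assume from now on that $J\ge c$.

Apply Lemma 4 with $\eta=(1-\rho)/(KB)$. By (9), the resulting $\tau$ satisfies $|\tau|\ge r$ and $|\tau|^B\ge1/2$. Set

$$M=\tau A_h+\lambda E_h,\qquad F=(\lambda E_h)^N,\qquad Z=M^N-F.$$

Since $I-M$ is singular, so is $I-M^N=I-Z-F$.

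Call a matrix an *average* over a set of strings if it is a convex combination of their products (7). Let $\mathsf P$ be the Poisson kernel at $r$, taken with respect to normalized arc length on the unit circle. It satisfies $\mathsf P\ge\epsilon$ and $\int\zeta^l\,\mathsf P=r^l$ for $l\ge0$.

*Step 1: $Z$ is an average over strings of length $N$ that contain a zero and have entries of modulus at most $r\Gamma$.*

Let $M_l$ be the sum of the terms in the expansion of $M^N$ having exactly $l$ factors $\lambda E_h$. Then $Z=\sum_{l<N}M_l$. With $M(\zeta)=\tau A_h+\zeta\lambda E_h/r$, we have

$$\frac1N\sum_{j=1}^NM(\zeta)^{j-1}\,\tau A_h\,M(\zeta)^{N-j}=\sum_{l<N}\frac{N-l}{N}\,\frac{\zeta^l}{r^l}\,M_l.$$

For $|\zeta|=1$, the left side is an average of the required kind, because $|\lambda/(r\tau)|\le r^{-2}=r\Gamma$. Integrate it against the density

$$\mathsf P(\zeta)+2\operatorname{Re}\sum_{l=1}^{N-1}\frac{l}{N-l}\,r^l\zeta^l.$$

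This density has mass one. It is nonnegative by (9), since $l/(N-l)\le l(l+1)/N$ and $\sum_l l(l+1)r^l=2r/(1-r)^3$. Its moment of order $l<N$ is $Nr^l/(N-l)$, so the integral equals $Z$.

*Step 2: let $F_j=\epsilon(\Gamma\tau E_h)^{Nj}$. For $|\beta|\le1$, the matrix $Z^j+\beta F_j$ is an average over strings of length $Nj$ with entries of modulus at most $\Gamma$.*

Step 1 represents $Z^j$ as an average. Multiplying all entries of its strings by $\zeta/r$ gives a matrix polynomial $Q(\zeta)$ with $Q(r)=Z^j$ and $Q(0)=(\tau A_h)^{Nj}$. On the unit circle, $Q$ is an average of the required kind, and

$$Z^j+\beta F_j=\int(\mathsf P-\epsilon)\,Q+\epsilon\bigl[(\tau A_h)^{Nj}+\beta(\Gamma\tau E_h)^{Nj}\bigr].$$

The bracket is the mean of $(\tau A_h+\zeta\Gamma\tau E_h)^{Nj}$ over the roots of $\zeta^{Nj}=\beta$. This proves Step 2.

By Steps 1 and 2, any product of elements of $\mathcal S$ is an average over strings with at most $NJ+2(N-1)\le B-1$ consecutive nonzero entries. Such strings are admissible even for $\sigma=0$. Lemma 3 therefore supplies the decay hypothesis of Lemma 5.

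*Step 3: use of the rank.* Since $F$ has rank at most $c$, the Cayley–Hamilton theorem gives $F\chi(F)=0$. Here $\chi(X)=\prod_{l=1}^c(X-\nu_l)$, and the $\nu_l$ are the nonzero eigenvalues of $F$, counted with multiplicity and padded with zeros. The polynomial

$$a(X)=\frac{1-X^{J+1-c}\chi(X)/\chi(1)}{1-X}=\sum_{j=0}^Ja_jX^j$$

therefore satisfies $a(F)(I-F)=I$. We have $a_j=1$ for $j\le J-c$. By Lemma 4, the other coefficients satisfy

$$|a_j|\le\prod_l\frac{1+|\nu_l|}{|1-\nu_l|}\le\gamma^{-c}.$$

Consequently,

$$I-Z-F=\bigl(I-Za(F)\bigr)(I-F)=\Bigl(I-Z-\sum_{j=1}^Jb_jZF_j\Bigr)(I-F),\tag{11}$$

where $b_j=\epsilon^{-1}a_j(\lambda/(\Gamma\tau))^{Nj}$. Summing two geometric series gives

$$\sum_j|b_j|\le\frac4\epsilon\bigl(\Gamma^{-N}+(\gamma R)^{-c}\bigr).$$

If $\gamma R\ge KB$, this is at most $1/(3B)\le1/(3(J+1))$. Lemma 5 would then make (11) invertible, which it is not. Hence $\gamma R<KB$, and (10) yields

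$$\frac1{1-\rho}\ge\frac{\min(1,\log\kappa)}{800\,c^2(KB)^5}\,\Gamma^{(B-c)/c}.$$

Since $c<B$, this proves (c). ∎

**Proof of Theorem 1(d).** Suppose the claim fails. For some fixed $c<B$, there is then a sequence of algorithms and values of $\Gamma$ with

$$(1-\rho)\,\Gamma^{(B-1)/c}\to\infty.$$

In particular, $\Gamma\to\infty$. All $O(\cdot)$ estimates below are along this sequence.

Apply Lemma 4 with $N=1$ and $\eta=(1-\rho)/2$, so that $|\tau|\ge1/2$. Put $Z=\tau A_h$ and $F=\lambda E_h$. Then $I-Z-F$ is singular.

*Admissible strings.* Let $J=cB-1$ and $F_j=\Gamma_j(\tau E_h)^j$. Take the first $j$ entries of the $B$-periodic sequence $(\Gamma,\dots,\Gamma,\delta\Gamma^{1-B})$ and multiply each by $\zeta$. Averaging the resulting products over the roots of $\zeta^j=\beta$ gives $Z^j+\beta F_j$. Concatenations of these strings, separated by zeros, are admissible. Thus the decay hypothesis of Lemma 5 holds.

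*Splitting the eigenvalues.* Constant sequences with $|\omega|=\sigma$ are admissible. Cauchy's estimate in (7), taken with $\tau=1$, shows that $\sigma^kE_h^k\to0$. Hence the roots of $\chi$, defined as in Step 3, have modulus at most $1/\sigma$.

Pass to a subsequence on which the roots converge. Write $\chi=\chi_1\chi_2$, where $\chi_1$ contains the roots tending to $1$. Let $c_1$ and $c_2$ be the degrees of the two factors. We seek an inverse of $I-F$ of the form $a(F)$, with

$$a(X)=\frac{1-X\chi_2(X)/\chi_2(1)}{1-X}+X^{B-1-c_2}\chi_2(X)\,P(X^B),\qquad\deg P<c_1.\tag{12}$$

The first term has degree $c_2<B$, constant coefficient $1$, and bounded coefficients. If $c_1=0$, it suffices by itself.

If $c_1\ge1$, then $c_2\le B-2$. The polynomial $(1-X)a(X)-1$ is divisible by $X\chi(X)$ provided that

$$X^{B-2-c_2}P(X^B)\equiv\frac{1-\chi_1(X)/\chi_1(1)}{\chi_2(1)\,(1-X)}\pmod{\chi_1}.$$

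The right side is a polynomial with coefficients $O(\eta^{-c_1})$. The left side is a linear map of $P$, and it converges to the corresponding map modulo $(X-1)^{c_1}$. The limit is invertible: if $P(X^B)$ vanishes to order $c_1$ at $1$, then so does $P$, and hence $P=0$. Far enough along the sequence, a solution $P$ therefore exists with coefficients $O(\eta^{-c_1})$.

*Conclusion.* Identity (11) now holds with $b_j=a_j(\lambda/\tau)^j/\Gamma_j$. Every exponent $j$ in the second term of (12) satisfies $j\le J$ and $j\bmod B\ge B-1-c_2$. Hence

$$\sum_j|b_j|=O(\Gamma^{-1})+O\bigl(\eta^{-c_1}\Gamma^{-(B-1-c_2)}\bigr),$$

where the second term is absent if $c_1=0$. Because $c\le B-1$, we have $B-1-c_2\ge c_1(B-1)/c$. Both terms thus tend to zero. Lemma 5 eventually makes $I-Z-F$ invertible, a contradiction. ∎

**Proof of Corollary 2.** If $c\ge B$, the relay algorithm works for every $\Gamma$.

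Suppose that $c<B$ and that one algorithm converges linearly for every $\Gamma$. Choose $\rho_1<1$ larger than its rate for $\Gamma=1$. Fix $\Gamma\ge2$, and consider strings with a zero in every window of length $B$. By Lemma 3, their products with $\tau=1$ are uniformly $O(\rho_1^k)$ when the entries are bounded by $1$. They are uniformly bounded when the entries are bounded by $\Gamma^2$.

Now take such a string with entries bounded by $\Gamma$, and multiply all its entries by a complex variable. Hadamard's three-circles theorem, with radii $1/\Gamma$, $1$, and $\Gamma$, shows that its product is uniformly $O(\rho_1^{k/2})$.

The proof of Theorem 1(c) uses the rate only through these strings and the one-agent instance in Lemma 4. It therefore applies with $\rho=\sqrt{\rho_1}$ for every $\Gamma\ge2$. Letting $\Gamma\to\infty$ gives a contradiction. ∎
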